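\documentclass[reqno,10pt]{amsart}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{m-1}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\interior}{int}

\title[Jump histories in vectorial TV denoising]{Characterization of the jump histories in one-dimensional vectorial TV denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{26A45, 49N45, 94A12}
\keywords{vectorial total variation, denoising, jump set, jump amplitude, taut string, group fused lasso}

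\begin{document}

\begin{abstract}
We consider total variation denoising of one-dimensional signals with values in $\R^m$, $m\geq2$, and ask what can happen to the jump of the solution at a fixed point as the regularization parameter grows. A scalar jump keeps its sign and shrinks. We prove that a vectorial jump obeys exactly one constraint: its values at parameters $\alpha<\beta$, when nonzero, make an angle smaller than $\arccos(\alpha/\beta)$. Every finite list of vectors compatible with this bound is produced by a piecewise constant input, and every continuous curve satisfying its non-strict form is a locally uniform limit of jump histories. In particular, jumps can vanish and return any finite number of times. We also show that the amplitudes at finitely many parameters are arbitrary for every norm on $\R^m$, except those for which the model splits into orthogonal scalar problems. The proofs rest on a maximum principle for pairs of taut strings and on the simultaneous construction of several strings.
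\end{abstract}
\maketitle

\section{Introduction}

The total variation (TV) model of Rudin, Osher, and Fatemi \cite{ROF} removes noise from a signal while allowing the result to be discontinuous. The discontinuities that survive are read as the edges of the signal, so it is important to know how they depend on the regularization parameter $\alpha$.

For scalar signals on an interval, this dependence is monotone. Cristoferi, Ferreira, Fonseca, and Iglesias \cite{CFFI} prove that neither the jump set nor the amplitude of any jump can grow with $\alpha$, for all bounded inputs having one-sided approximate limits everywhere. For inputs of bounded variation, this also follows from the identification of the model with the TV flow \cite{BCNO}, and a discrete version goes back to \cite{FHHT}. The authors of \cite{CFFI} suggest that their approach might extend to signals with values in $\R^m$.

The vectorial model, whose discrete form is the group fused lasso \cite{BV}, does retain part of the scalar theory. Giacomelli and {\L}asica \cite{GiaLas} prove that the solution $u_\alpha$ with input $f\in BV$ satisfies $|Du_\alpha|\leq|Df|$ as measures. They deduce the same estimate for the vectorial TV flow, along which jumps therefore shrink. Estimates for more general regularizers are given in \cite{GroLas}, and for higher-dimensional domains in \cite{ChaLas}. For the denoising problem, all of these results compare a solution with the input. They do not compare two solutions with each other.

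In this work we make that comparison. Since a vectorial jump can turn as well as change its length, we ask a question wider than that of monotonicity: \emph{which curves in $\R^m$ can be traced by the jump at a fixed point as $\alpha$ varies?} The setting is the following.

\begin{problem}[Vectorial ROF]\label{prob:rof}
Given a norm $\varphi$ on $\R^m$, an input $f\in L^2((0,1);\R^m)$, and $\alpha>0$, find the minimizer $u_\alpha$ over $BV((0,1);\R^m)$ of
\[
u\mapsto\frac12\int_0^1|u-f|^2\dd x+\alpha\, TV_\varphi(u).
\]
\end{problem}

The minimizer exists by the direct method and is unique by strict convexity. We write $[u](x)$ for the right limit of $u$ at $x$ minus the left limit, and we call $\alpha\mapsto[u_\alpha](x_0)$ the \emph{jump history} of $f$ at $x_0$. Our main result describes these histories for the standard vectorial total variation.

\begin{theorem}\label{thm:main}
Let $m\geq2$, let $\varphi$ be the Euclidean norm, and let $x_0\in(0,1)$.
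\begin{itemize}
\item[(i)] Let $A\subset(0,\infty)$ be finite and let $h\colon A\to\R^m$. There is an input $f\in L^2$ with $[u_\alpha](x_0)=h(\alpha)$ for all $\alpha\in A$ if and only if
\begin{equation}\label{eq:strict}
h(\alpha)\cdot h(\beta)>\frac\alpha\beta\,|h(\alpha)|\,|h(\beta)|\quad\text{whenever }\alpha<\beta,\ h(\alpha)\neq0,\ h(\beta)\neq0.
\end{equation}
\item[(ii)] A continuous map $h\colon(0,\infty)\to\R^m$ is a locally uniform limit of jump histories at $x_0$ if and only if
\begin{equation}\label{eq:weak}
h(\alpha)\cdot h(\beta)\geq\frac\alpha\beta\,|h(\alpha)|\,|h(\beta)|\quad\text{whenever }\alpha<\beta.
\end{equation}
\end{itemize}
In both cases, the inputs can be taken to be step functions.
\end{theorem}

Thus a jump turns by less than $\arccos(\alpha/\beta)$ between the parameters $\alpha$ and $\beta$, even if it has disappeared in between, and this bound is optimal. In particular, it never turns by a right angle. Its length, on the other hand, is unconstrained: every continuous function $(0,\infty)\to[0,\infty)$ is a locally uniform limit of jump amplitudes. So neither monotonicity statement of \cite{CFFI} extends to $m\geq2$.

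To our knowledge, both the angle bound and its converse are new. The closest observations we know of concern discrete problems. In \cite{FPAC}, the direction in which a vectorial taut string touches its tube is seen to depend nonlocally on the input. In \cite[Section~5.2.2]{KSS}, a scalar jump on a graph other than a path disappears and comes back with the opposite sign.

One might hope to recover monotonicity by coupling the channels through another norm. Our second result rules this out. We call $\varphi$ \emph{decoupled} if $\varphi(v)=\sum_{i=1}^mc_i|v\cdot e_i|$ for some orthonormal basis $e_1,\dots,e_m$ and some $c_i>0$.

\begin{theorem}\label{thm:norms}
Assume that the norm $\varphi$ is not decoupled. Then there is a unit vector $\nu$ with the following property. For all $x_0\in(0,1)$, $0<\alpha_1<\dots<\alpha_n$, and $t_1,\dots,t_n\geq0$, there is a step function $f$ such that
\[
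[u_{\alpha_k}](x_0)=t_k\nu\quad\text{for }k=1,\dots,n.
\]
\end{theorem}

For a decoupled norm, Problem~\ref{prob:rof} consists of $m$ independent scalar problems, to which \cite{CFFI} applies. Hence \emph{the jump set is nonincreasing in $\alpha$ for all step functions if and only if $\varphi$ is decoupled}, and the same is true of the amplitudes.

\begin{remark}\label{rem:example}
The failure of monotonicity alone can be checked by hand. Let $m=2$, let $\varphi$ be Euclidean, and take $\alpha=70/16$, $\beta=100/16$. The following table gives an input and the two solutions.
\[
\begin{array}{c|cccc}
16x\in&(0,7)&(7,8)&(8,9)&(9,16)\\\hline
f&(-12,9)&(-24,-63)&(24,-63)&(12,9)\\
u_\alpha&(-6,1)&(0,-7)&(0,-7)&(6,1)\\
u_\beta&(-1,0)&(-1,0)&(1,0)&(1,0)
\end{array}
\]
Indeed, at $16x=7,8,9,16$, the function $16\int_0^x(u_\alpha-f)$ takes the values $(42,-56)$, $(66,0)$, $(42,56)$, $0$. The function $16\int_0^x(u_\beta-f)$ takes the values $(77,-63)$, $(100,0)$, $(77,63)$, $0$. So the conditions of Lemma~\ref{lem:opt} below hold. The point $1/2$ is the only jump of $u_\beta$, and it is not a jump of $u_\alpha$.
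\end{remark}

\begin{remark}
The limit in Theorem~\ref{thm:main}(ii) cannot be omitted, because for each fixed input $u_\alpha$ is constant when $\alpha$ is large. We do not determine which curves are realized exactly on a whole interval of parameters.
\end{remark}

\subsection{Strategy of the proof}
As in \cite{CFFI}, we work with the primitives of the solutions, which are taut strings in a tube around the primitive of the input. In Section~\ref{sec:string} we recall their optimality conditions. We then prove, by a maximum principle, that two strings stay within distance $\sqrt{\beta^2-\alpha^2}$ of each other (Proposition~\ref{prop:stability}). This gives the necessity of \eqref{eq:strict}.

Section~\ref{sec:main} proves sufficiency. We draw the strings first and find the input afterwards. Proposition~\ref{prop:realize} shows that, at certain \emph{free} configurations, arbitrary corners of the strings can be traded for small zigzags that are all explained by a single input. This step is in the spirit of convex integration \cite{Gromov}. The configuration at $x_0$ need not be free, but Proposition~\ref{prop:construct} places it between two free ones. Their distance from $x_0$ does not depend on the number of strings. Together with the maximum principle, this lets us pass from finitely many parameters to a continuum.

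Section~\ref{sec:norms} proves Theorem~\ref{thm:norms} by a different construction, which uses only two normals of the dual unit ball that make an acute angle.

\subsection{Notation and preliminaries}
We denote by $|\cdot|$ the Euclidean norm and by $\Sph$ its unit sphere. For $u\in BV((0,1);\R^m)$ we set $\varphi(Du):=\varphi\big(\frac{\mathrm{d}Du}{\mathrm{d}|Du|}\big)|Du|$ and $TV_\varphi(u):=\varphi(Du)((0,1))$. We have $[u](x)=Du(\{x\})$, and the jump set is $J_u:=\{x:[u](x)\neq0\}$. The dual unit ball and its normal cones are
\[
K:=\{p\in\R^m:p\cdot v\leq\varphi(v)\text{ for all }v\},\qquad N(p):=\{v\in\R^m:p\cdot v=\varphi(v)\}\quad(p\in K).
\]
Every vector belongs to $N(p)$ for some $p\in\partial K$.

Step functions have finitely many steps. Given a finite set $X\subset(0,1)$, a \emph{polygonal map with nodes $X$} is a continuous map $V\colon[0,1]\to\R^m$ that vanishes at $0$ and $1$ and is affine on each component of $(0,1)\setminus X$. It is determined by its values on $X$. We call $[V'](x)$ the \emph{kink} of $V$ at $x$. The kink at a node may be zero.

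\section{The vectorial taut string problem}\label{sec:string}

Set $F(x):=\int_0^xf$, $U_\alpha(x):=\int_0^xu_\alpha$, and $z_\alpha:=U_\alpha-F$. The string $U_\alpha$ is characterized by the following standard conditions; see \cite{Gra} for the scalar case and \cite{FPAC} for the discrete vectorial case. We include the short proof.

\begin{lemma}\label{lem:opt}
A function $u\in BV((0,1);\R^m)$ solves Problem~\ref{prob:rof} if and only if $z(x):=\int_0^x(u-f)$ satisfies
\[
z(1)=0,\qquad z(x)\in\alpha K\ \text{ for all }x,\qquad z\cdot Du=\alpha\varphi(Du)\ \text{ as measures}.
\]
\end{lemma}

\begin{proof}
Since $TV_\varphi$ is convex and one-homogeneous, $u$ is the minimizer if and only if
\begin{equation}\label{eq:subdiff}
\int_0^1(f-u)\cdot v\dd x\leq\alpha\,TV_\varphi(v)\quad\text{for all }v\in BV,
\end{equation}
with equality for $v=u$. For constant $v$, \eqref{eq:subdiff} amounts to $z(1)=0$. Once this holds, the left-hand side equals $\int z\cdot\mathrm{d}Dv$. Testing with functions that have a single step shows that \eqref{eq:subdiff} implies $z\in\alpha K$, and the converse is immediate. Finally, $z\in\alpha K$ gives $z\cdot Du\leq\alpha\varphi(Du)$, so equality for $v=u$ means that these measures coincide.
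\end{proof}

We record two facts about step functions.

\begin{lemma}\label{lem:step}
\textup{(a)} Let $F$ and $V$ be polygonal maps with nodes $X$ such that, for all $x\in X$,
\[
V(x)-F(x)\in\alpha K\quad\text{and}\quad\big(V(x)-F(x)\big)\cdot[V'](x)=\alpha\varphi\big([V'](x)\big).
\]
Then $u_\alpha=V'$ for the input $f=F'$.

\textup{(b)} If $f$ is constant on an open interval $O$, then so is $u_\alpha$ for every $\alpha>0$.
\end{lemma}

\begin{proof}
For (a), the convexity of $K$ gives $V-F\in\alpha K$ on all of $[0,1]$, and Lemma~\ref{lem:opt} applies.

For (b), let $u^c$ be equal to $c\in\R^m$ on $O$ and to $u_\alpha$ elsewhere. By the triangle inequality, $TV_\varphi(u^c)\leq TV_\varphi(u_\alpha)$ when $c=u_\alpha(x)$, for a.e.\ $x\in O$. By convexity in $c$, the same holds when $c$ is the mean of $u_\alpha$ over $O$. This choice does not increase the fidelity term either, so $u^c=u_\alpha$ by uniqueness.
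\end{proof}

\emph{From here until the end of Section~\ref{sec:main}, $\varphi$ is Euclidean and $m\geq2$.} Lemma~\ref{lem:opt} then gives
\begin{equation}\label{eq:euclid}
|z_\alpha|\leq\alpha,\qquad|z_\alpha|=\alpha\quad|Du_\alpha|\text{-a.e.},\qquad Du_\alpha=\frac{z_\alpha}{\alpha}|Du_\alpha|.
\end{equation}
The next result is a quantitative vectorial counterpart of the $L^\infty$ stability of scalar strings in \cite{CFFI}.

\begin{proposition}\label{prop:stability}
For every $f\in L^2((0,1);\R^m)$ and $0<\alpha<\beta$,
\begin{equation}\label{eq:stability}
\|U_\beta-U_\alpha\|_\infty\leq\sqrt{\beta^2-\alpha^2}.
\end{equation}
Moreover, at every $x\in J_{u_\alpha}\cap J_{u_\beta}$,
\begin{equation}\label{eq:angle}
\frac{[u_\alpha](x)}{|[u_\alpha](x)|}\cdot\frac{[u_\beta](x)}{|[u_\beta](x)|}>\frac\alpha\beta.
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1.} We prove \eqref{eq:stability}. Let $w:=U_\beta-U_\alpha=z_\beta-z_\alpha$ and $g:=\frac12(|w|^2-\beta^2+\alpha^2)$. The map $w$ is Lipschitz and $w'\in BV$. Hence $g'=w\cdot w'\in BV$, and
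\[
Dg'=|w'|^2\mathcal L^1+w\cdot Du_\beta-w\cdot Du_\alpha.
\]
Where $|z_\beta|=\beta$, we have $w\cdot z_\beta\geq\beta(\beta-\alpha)$. Where $|z_\alpha|=\alpha$, expanding $|w+z_\alpha|^2\leq\beta^2$ gives $-w\cdot z_\alpha\geq g$. By \eqref{eq:euclid},
\begin{equation}\label{eq:subsol}
Dg'\geq(\beta-\alpha)|Du_\beta|+\frac g\alpha|Du_\alpha|.
\end{equation}
Since $g(0)=g(1)<0$, the function $g$ vanishes at both endpoints of any component of $\{g>0\}$. By \eqref{eq:subsol} it is convex on such a component, which is impossible. Thus $g\leq0$.

\textbf{Step 2.} Let $x\in J_{u_\alpha}\cap J_{u_\beta}$. If $g(x)=0$, then $x$ is a maximum point of $g$, so $[g'](x)\leq0$. But \eqref{eq:subsol} then gives $[g'](x)\geq(\beta-\alpha)|[u_\beta](x)|>0$. Therefore $g(x)<0$. Let $p$ and $q$ be the two unit vectors in \eqref{eq:angle}. By \eqref{eq:euclid}, $w(x)=\beta q-\alpha p$. Hence $g(x)=\alpha^2-\alpha\beta\,p\cdot q$, and \eqref{eq:angle} follows.
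\end{proof}

\section{Proof of the characterization, Theorem~\ref{thm:main}}\label{sec:main}

We begin with a general method for producing an input from a family of strings. Fix $0<\alpha_1<\dots<\alpha_n$.

\begin{definition}
For a configuration $c=(c_1,\dots,c_n)\in(\R^m)^n$ and $1\leq k\leq n$, let
\[
E_k(c):=\big\{e\in\Sph:\ |c_k\pm\alpha_ke-c_l|<\alpha_l\text{ for both signs and all }l>k\big\}.
\]
We say that $c$ is \emph{$k$-free} if $E_j(c)\neq\emptyset$ for all $j\leq k$, and \emph{free} if it is $n$-free. Every configuration is $0$-free.
\end{definition}

In words, $c$ is free if each ball $\overline B(c_k,\alpha_k)$ has a diameter lying in the interior of all the larger balls. The set $E_k(c)$ is symmetric and open in $\Sph$, and being $k$-free is an open condition on $c$. Taking the midpoint of a diameter, we see that
\begin{equation}\label{eq:centre}
|c_l-c_1|\leq\alpha_l\ \text{ for all }l\quad\text{if $c$ is $1$-free.}
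\end{equation}

\begin{definition}
Let $\V=(V_1,\dots,V_n)$ be a family of polygonal maps with common nodes, and let $0\leq k\leq n$. A node $x$ is \emph{of type $k$} if $\V(x)$ is $k$-free and there is $y\in\R^m$, called a \emph{witness}, such that
\begin{align}
|V_l(x)-y|&\leq\alpha_l&&\text{for all }l,\label{eq:W1}\\
(V_l(x)-y)\cdot[V_l'](x)&=\alpha_l\big|[V_l'](x)\big|&&\text{for all }l>k.\label{eq:W2}
\end{align}
\end{definition}

By \eqref{eq:centre}, a node at which $\V$ is free is of type $n$, whatever the kinks are. At a node of type $0$, the witness is a value of $F$ that accounts for all the kinks at once. The next lemma lowers the type by one.

\begin{lemma}\label{lem:reduce}
Let $x$ be a node of type $k\geq1$, and let $O\subset(0,1)$ be an open interval containing $x$ and no other node. Then one can modify $\V$ on a compact subset of $O$, adding finitely many nodes, so that all nodes in $O$ are of type $k-1$.
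\end{lemma}

\begin{proof}
\textbf{Step 1.} We remove the kink of $V_k$ at $x$. The nonempty open set $E_k(\V(x))$ contains a basis $e_1,\dots,e_m$ of $\R^m$. Let $\mathcal N$ be a neighborhood of $\V(x)$ consisting of $k$-free configurations $c$ with $e_1,\dots,e_m\in E_k(c)$.

The tent function $\Lambda_r(s):=\max\{r-|s-r|,0\}$ has kinks $1,-2,1$ at $0,r,2r$. Write $[V_k'](x)=\sum_i\lambda_ie_i$, and replace $V_k$ by
\[
V_k-\sum_{i=1}^m\lambda_i\,\Lambda_{3^i\eta}(\cdot-x)\,e_i.
\]
We choose $\eta>0$ so small that $O':=[x,x+3^{m+1}\eta]\subset O$ and the modified family maps $O'$ into $\mathcal N$. The value $\V(x)$ has not changed, and now $[V_k'](x)=0$. So $x$ is of type $k-1$, with the same witness.

We add the nodes $x+3^i\eta$ and $x+2\cdot3^i\eta$, for $i=1,\dots,m$. They are at distance at least $3\eta$ from each other and from the endpoints of $O'$.

\textbf{Step 2.} Let $x'$ be one of these new nodes. Only $V_k$ can have a nonzero kink at $x'$, and this kink is a nonnegative multiple of some $e\in\{\pm e_1,\dots,\pm e_m\}\subset E_k(\V(x'))$. Set $y':=V_k(x')-\alpha_ke$. For each $j<k$, add to $V_j$ a vector multiple of $\Lambda_\eta(\cdot-x'+\eta)$, chosen so that
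\[
V_j(x')=y'+\alpha_je.
\]
We also add the nodes $x'\pm\eta$. The modifications for different $x'$ take place in disjoint closed subintervals of $O'\setminus\{x\}$.

\textbf{Step 3.} We check the types of the new nodes. At $x'\pm\eta$, the configuration still belongs to $\mathcal N$, and the maps $V_l$ with $l\geq k$ have zero kink. By \eqref{eq:centre}, these nodes are of type $k-1$, with witness $V_1(x'\pm\eta)$.

At $x'$, the point $y'$ satisfies \eqref{eq:W1} for all $l$ and \eqref{eq:W2} for all $l\geq k$. It remains to show that $E_j(\V(x'))\neq\emptyset$ for $j<k$. Since $m\geq2$, there are unit vectors $e'\neq\pm e$ arbitrarily close to $e$. For $j<l\leq k$, the strict triangle inequality gives
\[
|V_j(x')\pm\alpha_je'-V_l(x')|=|(\alpha_j-\alpha_l)e\pm\alpha_je'|<\alpha_l.
\]
For $l>k$, the open ball $B(V_l(x'),\alpha_l)$ contains the segment from $y'$ to $y'+2\alpha_ke$, because $e\in E_k(\V(x'))$. It therefore contains $V_j(x')\pm\alpha_je$, and also $V_j(x')\pm\alpha_je'$ if $e'$ is close enough to $e$. Thus $e'\in E_j(\V(x'))$.
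\end{proof}

\begin{proposition}\label{prop:realize}
Let $\V$ be a family of polygonal maps with nodes $X_0\cup X_1$, where the nodes in $X_0$ are of type $0$ and $\V$ is free at the nodes in $X_1$. Let $O$ be an open neighborhood of $X_1$ disjoint from $X_0$. Then there is a step function $f$ such that $J_f\subset X_0\cup O$ and $U_{\alpha_k}=V_k$ outside a compact subset of $O$, for $k=1,\dots,n$.
\end{proposition}

\begin{proof}
All nodes in $O$ are of type $n$. Apply Lemma~\ref{lem:reduce} to each of them, in disjoint subintervals of $O$. All nodes in $O$ are then of type $n-1$. After $n$ such rounds, there are finitely many nodes, all of type $0$. Let $F$ be the polygonal map whose value at each node is a witness for that node. By Lemma~\ref{lem:step}(a), the input $f:=F'$ has the required properties.
\end{proof}

We will recognize free configurations by the following criterion.

\begin{lemma}\label{lem:free}
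Let $\varepsilon>0$. Assume that $|c_k|^2=\alpha_k^2+\varepsilon$ for all $k$, and that $|c_l-c_k|^2<\alpha_l^2-\alpha_k^2$ for all $k<l$. Then $c$ is free.
\end{lemma}

\begin{proof}
Fix $k$ and set $e:=c_k/|c_k|$. For $l>k$ and $w:=c_l-c_k$, we have
\[
\alpha_l^2-\alpha_k^2=|c_l|^2-|c_k|^2=|w|^2+2|c_k|\,e\cdot w,
\]
so $e\cdot w>0$. Since $|c_k|>\alpha_k$, it follows that
\[
|c_k\pm\alpha_ke-c_l|^2-\alpha_l^2=-2(|c_k|\pm\alpha_k)\,e\cdot w<0.
\]
Hence $e\in E_k(c)$.
\end{proof}

Call a map $p$ from a subset of $(0,\infty)$ to $\Sph$ \emph{admissible} if $p(\alpha)\cdot p(\beta)>\alpha/\beta$ whenever $\alpha<\beta$. With $z(\alpha):=\alpha p(\alpha)$, this inequality is equivalent to each of
\begin{equation}\label{eq:adm}
|p(\beta)-p(\alpha)|^2<2\Big(1-\frac\alpha\beta\Big),\qquad z(\alpha)\cdot\big(z(\beta)-z(\alpha)\big)>0,\qquad|z(\beta)-z(\alpha)|^2<\beta^2-\alpha^2.
\end{equation}
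We now come to the central construction. It is essential that $\delta$ does not depend on $A$.

\begin{proposition}\label{prop:construct}
Let $x_0\in(0,1)$ and let $I=[a,b]\subset(0,\infty)$. Let $t\colon I\to[0,\infty)$ and $p\colon I\to\Sph$ be Lipschitz, with $p$ admissible. Then there is $\delta>0$ with the following property. For every finite set $A\subset I$, there is a step function $f$, constant on $(x_0-\delta/2,x_0)$ and on $(x_0,x_0+\delta/2)$, such that
\[
[u_\alpha](x_0)=t(\alpha)p(\alpha)\quad\text{for all }\alpha\in A.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1.} We define two perturbations of the curve $z(\alpha)=\alpha p(\alpha)$. Pick a unit vector $\xi_0\perp p(a)$. The vector
\[
\big(p(\alpha)\cdot p(a)\big)\xi_0-\big(p(\alpha)\cdot\xi_0\big)p(a)
\]
is orthogonal to $p(\alpha)$ and has length at least $a/b$. Normalizing it, we obtain a Lipschitz map $\xi\colon I\to\Sph$ with $\xi\perp p$. Let $M:=1+\max_{\alpha\in I}\big(\alpha t(\alpha)+t(\alpha)^2/4\big)$. For $0<\delta\leq1$, set
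\[
\zeta^\pm(\alpha):=\Big(\alpha+\frac\delta2t(\alpha)\Big)p(\alpha)\pm\sqrt\delta\,\Big(M-\alpha t(\alpha)-\frac\delta4t(\alpha)^2\Big)^{1/2}\xi(\alpha).
\]
Then
\begin{equation}\label{eq:zeta}
|\zeta^\pm(\alpha)|^2=\alpha^2+M\delta,\qquad\zeta^++\zeta^--2z=\delta\,tp.
\end{equation}

\textbf{Step 2.} We claim that, for small $\delta$,
\begin{equation}\label{eq:zetaholder}
|\zeta^\pm(\beta)-\zeta^\pm(\alpha)|^2<\beta^2-\alpha^2\quad\text{for all }\alpha<\beta\text{ in }I.
\end{equation}
The expression raised to the power $1/2$ is at least $1$, so the maps $\zeta^\pm$ have a Lipschitz constant $L$ independent of $\delta$. This gives \eqref{eq:zetaholder} when $\beta-\alpha<2a/L^2$. The remaining pairs form a compact set, on which $z$ satisfies the same strict inequality by \eqref{eq:adm}. Since $\zeta^\pm\to z$ uniformly as $\delta\to0$, the claim follows. We fix such a $\delta$, with $x_0\pm2\delta\in(0,1)$.

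\textbf{Step 3.} Let $A=\{\alpha_1<\dots<\alpha_n\}$. Let $V_k$ be the polygonal map with nodes $x_0$ and $x_0\pm\delta$ given by
\[
V_k(x_0):=z(\alpha_k),\qquad V_k(x_0\pm\delta):=\zeta^\pm(\alpha_k).
\]
By \eqref{eq:zeta}, $[V_k'](x_0)=t(\alpha_k)p(\alpha_k)$. Hence $x_0$ is of type $0$, with witness $0$. By \eqref{eq:zeta}, \eqref{eq:zetaholder}, and Lemma~\ref{lem:free}, the configurations $\V(x_0\pm\delta)$ are free. We conclude by Proposition~\ref{prop:realize}, taking for $O$ the open $\delta/2$-neighborhood of $\{x_0\pm\delta\}$.
\end{proof}

To apply this to finitely many prescribed directions, we need to interpolate them.

\begin{lemma}\label{lem:extend}
Every admissible map defined on a finite set has an admissible Lipschitz extension to $(0,\infty)$.
\end{lemma}

\begin{proof}
If the set has at most one point, a constant map will do. Otherwise, let it be $\{\alpha_1<\dots<\alpha_n\}$ and put $z_k:=\alpha_kp(\alpha_k)$. By \eqref{eq:adm},
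\begin{equation}\label{eq:chain}
z_k\cdot(z_l-z_k)>0\quad\text{for all }k<l.
\end{equation}
This property is preserved if we insert into the list, between $z_k$ and $z_{k+1}$, a point $z$ of the open segment joining them. Indeed, for $j\leq k$, the function $z\mapsto z_j\cdot(z-z_j)$ is affine, nonnegative at $z_k$, and positive at $z_{k+1}$. For $l\geq k+1$, the function $z\mapsto z\cdot(z_l-z)$ is concave, positive at $z_k$, and nonnegative at $z_{k+1}$.

Along the segment from $z_k$ to $z_{k+1}$, the norm is convex and has positive initial derivative, by \eqref{eq:chain}. So the broken line through $z_1,\dots,z_n$ has a Lipschitz parametrization $z\colon[\alpha_1,\alpha_n]\to\R^m$ with $|z(\alpha)|=\alpha$. Inserting any two of its points into the list, one after the other, shows that $p(\alpha):=z(\alpha)/\alpha$ is admissible.

Finally, extend $p$ by constants to the left of $\alpha_1$ and to the right of $\alpha_n$. Admissibility is preserved, because projecting $\alpha<\beta$ onto $[\alpha_1,\alpha_n]$ does not decrease the ratio $\alpha/\beta$.
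\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The necessity of \eqref{eq:strict} is \eqref{eq:angle}. Consequently, every jump history satisfies \eqref{eq:weak}, and so does every pointwise limit of jump histories. We turn to sufficiency.

\textbf{Step 1.} Let $h$ satisfy \eqref{eq:strict}. The map $h/|h|$ is admissible on $\{h\neq0\}$. Let $p$ be its extension from Lemma~\ref{lem:extend}, and let $t\geq0$ be a Lipschitz function equal to $|h|$ on $A$. Proposition~\ref{prop:construct}, applied on a compact interval containing $A$, proves (i).

\textbf{Step 2.} Let $h$ be continuous and satisfy \eqref{eq:weak}, and fix $I=[a,b]\subset(0,\infty)$. We show that $h$ is a uniform limit on $I$ of maps $tp$ as in Proposition~\ref{prop:construct}.

Take a finite set $S\subset I$ that contains $a$ and $b$ and has gaps at most $\sigma$. On $S^*:=S\cap\{h\neq0\}$, if this set is nonempty, put
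\[
\hat p:=\frac h{|h|},\qquad p:=\frac{\hat p+\sigma\hat p(\min S^*)}{|\hat p+\sigma\hat p(\min S^*)|}.
\]
By \eqref{eq:weak}, the last denominator exceeds $1$, and $\hat p$ satisfies the non-strict form of the first inequality in \eqref{eq:adm}. For nonzero vectors $v,v'$ we have
\[
|v|\,|v'|\,\Big|\frac v{|v|}-\frac{v'}{|v'|}\Big|^2=|v-v'|^2-(|v|-|v'|)^2\leq|v-v'|^2.
\]
It follows that $p$ is admissible on $S^*$ and that $|p-\hat p|\leq\sigma$. Extend $p$ by Lemma~\ref{lem:extend}, or take $p$ constant if $S^*=\emptyset$. Let $t$ be the piecewise affine interpolant of $|h|$ on $S$.

Let $\omega$ be the modulus of continuity of $h$ on $I$. Comparing each point of $I$ with an adjacent point of $S$ and using \eqref{eq:adm}, we get
\[
\max_I|tp-h|\leq2\omega(\sigma)+\big(\sigma+\sqrt{2\sigma/a}\,\big)\max_I|h|,
\]
which tends to $0$ with $\sigma$.

\textbf{Step 3.} We show that each such map $tp$ is a uniform limit on $I$ of jump histories of step functions. Let $\delta$ be given by Proposition~\ref{prop:construct}, and let $f$ be the input associated with a finite set $A\subset I$. By Lemma~\ref{lem:step}(b), for every $\alpha>0$,
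\[
[u_\alpha](x_0)=\frac2\delta\Big(U_\alpha\big(x_0+\tfrac\delta2\big)-2U_\alpha(x_0)+U_\alpha\big(x_0-\tfrac\delta2\big)\Big).
\]
Therefore \eqref{eq:stability} yields
\[
\big|[u_\alpha](x_0)-t(\beta)p(\beta)\big|\leq\frac8\delta\sqrt{|\beta^2-\alpha^2|}\quad\text{for all }\alpha\in I,\ \beta\in A.
\]
Since $\delta$ does not depend on $A$, the claim follows by taking $A$ increasingly dense in $I$. Applying Steps 2 and 3 with $I=[1/j,j]$ and total error at most $1/j$, for $j=2,3,\dots$, proves (ii).
\end{proof}

\begin{remark}
Estimate \eqref{eq:stability} is optimal for all $\alpha<\beta$. Indeed, Theorem~\ref{thm:main}(i) provides jumps with directions $p,q$ such that $p\cdot q$ is arbitrarily close to $\alpha/\beta$, and $|U_\beta(x_0)-U_\alpha(x_0)|^2=\alpha^2+\beta^2-2\alpha\beta\,p\cdot q$.
\end{remark}

\begin{remark}
The three nodes in the proof of Proposition~\ref{prop:construct} can be placed around each point of a finite set $P\subset(0,1)$ at once. So the histories at these points can be prescribed independently. In particular, for finitely many $\alpha$, the sets $J_{u_\alpha}\cap P$ can be arbitrary subsets of $P$.

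If the points of $P$ are rational, all nodes can be chosen rational. Then $f$ is constant on the cells of a uniform grid, say with $N$ cells. By Lemma~\ref{lem:step}(b), Problem~\ref{prob:rof} becomes the unweighted group fused lasso with parameter $N\alpha$, so the same histories occur for that estimator.
\end{remark}

\section{Proof of the result for general norms, Theorem~\ref{thm:norms}}\label{sec:norms}

We return to an arbitrary norm $\varphi$, and first isolate the geometric facts that we need.

\begin{lemma}\label{lem:geometry}
\textup{(a)} For every $p\in\partial K$, there is $v\in N(p)$ such that $p-\tau v\in\interior K$ for all small $\tau>0$.

\textup{(b)} If $\varphi$ is not decoupled, there are $q,q^*\in\partial K$ and unit vectors $\nu\in N(q)$, $\nu^*\in N(q^*)$ such that $q-\tau\nu^*\in\interior K$ for all small $\tau>0$, and the open segment from $q$ to $q^*$ lies in $\interior K$.
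\end{lemma}

\begin{proof}
We use the following observation. If $p\in\partial K$ and $v\cdot v'>0$ for all $v'\in N(p)\setminus\{0\}$, then $p-\tau v\in\interior K$ for all small $\tau>0$. Otherwise, by convexity, the ray $\{p-\tau v:\tau\geq0\}$ would miss $\interior K$. A separating hyperplane would then give $v'\in N(p)\setminus\{0\}$ with $v\cdot v'\leq0$.

For (a), let $v$ be the point of least Euclidean norm in the nonempty compact convex set $\{v'\in N(p):p\cdot v'=1\}$. Then $v\cdot v'\geq|v|^2>0$ on this set, and the observation applies.

For (b), call $p\in\partial K$ regular if $N(p)$ is a ray, and let $\mathcal R$ be the set of unit outer normals at regular points. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at regular points \cite[Theorem~18.8]{Roc}. Suppose that no two distinct elements of $\mathcal R$ have a positive inner product. Since $\mathcal R=-\mathcal R$, any two distinct elements are then opposite or orthogonal. As $K$ is bounded, it is a rectangular box, and $\varphi$ is decoupled.

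Hence there are regular points $q,q^*$ with distinct unit normals $\nu,\nu^*$ such that $\nu\cdot\nu^*>0$. The observation gives the first assertion. If a point of the open segment from $q$ to $q^*$ belonged to $\partial K$, an outer normal there would be an outer normal at both $q$ and $q^*$. This contradicts $\nu\neq\nu^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
Take $q,q^*,\nu,\nu^*$ from Lemma~\ref{lem:geometry}(b). We prove the following claim by induction on $n\geq0$, for all choices of the $\alpha_k$ and $t_k$.

There are polygonal maps $F,V_1,\dots,V_n$ with common nodes $X\ni x_0$, and a map $p\colon X\to\partial K$, such that for each $x\in X$ and each $k$ one of the following holds:
\begin{itemize}
\item[(A)] $V_k(x)-F(x)=\alpha_kp(x)$ and $[V_k'](x)\in N(p(x))$;
\item[(B)] $V_k(x)-F(x)\in\alpha_k\interior K$ and $[V_k'](x)=0$.
\end{itemize}
Moreover, $p(x_0)=q$, and (A) holds at $x_0$ for every $k$, with $[V_k'](x_0)=t_k\nu$.

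The theorem follows from the claim and Lemma~\ref{lem:step}(a). For $n=0$, take $X=\{x_0\}$, $F=0$, and $p(x_0)=q$.

\textbf{Step 1.} Let $n\geq1$. Apply the claim to the parameters $\gamma_k:=\alpha_k-\alpha_1$ and the amplitudes $t_k$, for $k=2,\dots,n$. This gives $V_2,\dots,V_n$, $X$, $p$, and a map $G$ in the role of $F$.

For $x\in X\setminus\{x_0\}$, let $v_x\in N(p(x))$ be given by Lemma~\ref{lem:geometry}(a), and set $v_{x_0}:=\nu^*$. We can fix $\tau>0$ so small that
\begin{equation}\label{eq:tau}
V_k(x)-G(x)-\tau v_x\in\gamma_k\interior K\quad\text{for all }x\in X,\ k\geq2.
\end{equation}

\textbf{Step 2.} For small $\delta>0$, let $X'$ consist of $X$, the points $x\pm2\delta$ with $x\in X$, and the points $x_0\pm\delta$. Define the polygonal map $V_1$ with nodes $X'$ by $V_1:=G$ on $X$ and
\begin{gather*}
V_1(x\pm2\delta):=G(x)+\tau v_x\quad\text{for }x\in X\setminus\{x_0\},\\
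V_1(x_0\pm\delta):=G(x_0)+\tfrac\delta2t_1\nu,\qquad V_1(x_0\pm2\delta):=G(x_0)+\delta t_1\nu+\tau\nu^*.
\end{gather*}
Its kink is $\tau v_x/\delta$ at $x\in X\setminus\{x_0\}$, is $t_1\nu$ at $x_0$, and is $\tau\nu^*/\delta$ at $x_0\pm\delta$.

Set $p(x_0\pm\delta):=q^*$. At each node $x\pm2\delta$, choose any $p\in\partial K$ whose normal cone contains the kink of $V_1$ there. Let $F$ be the polygonal map with nodes $X'$ that equals $V_1-\alpha_1p$ on $X'$. Then (A) holds for $k=1$ at every node.

\textbf{Step 3.} Let $k\geq2$. On $X'$ we have $V_k-F=(V_k-V_1)+\alpha_1p$. Also, $\gamma_k\interior K+\alpha_1K\subset\alpha_k\interior K$ by convexity. At the nodes in $X$ we have $V_1=G$, so the alternative given by the induction hypothesis persists.

At the other nodes, $V_k$ has zero kink. As $\delta\to0$, the vector $(V_k-V_1)(x\pm2\delta)$ converges to the vector in \eqref{eq:tau}, while
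\[
(V_k-F)(x_0\pm\delta)\to\gamma_kq+\alpha_1q^*\in\alpha_k\interior K
\]
by Lemma~\ref{lem:geometry}(b). Hence (B) holds at all of these nodes once $\delta$ is small. This completes the induction.
\end{proof}

\end{document}
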